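# The Lattice of Two-Player Forms with Given Own-Choice Sequences, with an Application to Choice-Set Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Streufert's choice-set forms, each node is the unordered set of choices that lead to it, and these sets determine the tree and the information sets. This paper asks what is determined by the sets of complete plays alone, when the owner of each choice is known. For two players, with perfect recall and at least two choices at each information set, the forms with given sets constitute a distributive lattice. Moving up the lattice makes player 1 earlier, weakly enlarges her menus, and weakly shrinks player 2's. If each player's own choices are recorded in order, the same holds for all two-player forms, including infinite and absentminded ones.

For a finite list of finite plays, one can decide in polynomial time whether such a two-player form exists, and construct the two extreme forms. Absent absentmindedness, a pure Nash outcome of both extremes is a pure Nash outcome of every form between them. Every finite distributive lattice occurs as the lattice of menu structures. With three players, the existence problem is NP-complete, even under perfect recall.

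## 1. Introduction

### 1.1. Forgetting the order of choices

A node of an extensive form can be written as the sequence of choices that lead to it. Streufert 2019a shows that, absent absentmindedness, the set of those choices serves equally well. Streufert 2019b (henceforth "SF") strengthens this to an isomorphism between choice-sequence forms and choice-set forms. Further, SF Proposition 4.1 shows that the nodes of a choice-set form determine its tree and its information sets.

Thus order can be forgotten if all the nodes are kept. This paper asks what happens if only the complete plays are kept. Call the set of choices made in a play an *outcome set*. Which forms have a given collection of outcome sets?

Here is an example. A buyer names a high or low quantity of either tea or coffee. A seller names a high or low price for the same good. Each player has four choices, and there are eight outcome sets. In one form the buyer moves first, and the seller learns the good but not the quantity. In another the seller moves first, and the buyer learns the good but not the price. The two forms have the same outcome sets, yet they differ strategically, because the first mover selects the good.

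### 1.2. General motivation

Outcome sets are what an observer has if she knows who did what, but not when they did it or what they knew. The example shows that she cannot always identify the form. One would then like to describe all the candidates and to draw conclusions that hold for all of them.

The literature on equivalent forms does not address this. Thompson 1952, Elmes and Reny 1994, and Battigalli, Leonetti, and Maccheroni 2020 study transformations that preserve a reduced normal form. Bonanno 1992 is nearer in spirit. His set-theoretic forms forget the order of moves up to the interchange of simultaneous moves, which also preserves the normal form. None of these equivalences relates the two forms above.

The closest work I know is in statistics. A finite form without players, absentmindedness, or one-choice information sets is a "square-free staged tree", and its outcome sets are the monomials of its "interpolating polynomial". Görgen and Smith 2018 study trees with the same polynomial by means of local swaps, and they observe that the grouping of choices can change. Görgen, Bigatti, Riccomagno, and Smith 2018 enumerate such trees by a recursive search based on primary decomposition. Staged trees have no players. The order introduced here, and the contrast between two players and three, therefore have no counterpart there.

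### 1.3. The lattice

Call the set of choices at an information set a *menu*. Call a form *regular* if it has perfect recall and each menu has at least two choices. The *log* of a play lists each player's choices in order, without saying how the lists were interleaved. For regular forms, the outcome sets determine the logs (Proposition 2.1). So it suffices to study logs, and this can be done without regularity.

Fix the logs of a two-player form. Among the forms with those logs, say that one is higher than another if player 1 makes each of her choices no later. Theorem 3.3 shows that this order is a distributive lattice. Theorem 3.4 shows that the players' menus move in opposite directions, and that either player's menus determine the other's. Neither theorem assumes finiteness or any kind of recall. Corollary 3.5 applies them to regular choice-set forms.

It is classical that the interleavings of two finite sequences form a distributive lattice (see Bennett and Birkhoff 1994). That is the case of a single log. In general the interleavings of different plays cannot be selected independently, because distant branches must fit together into information sets. Theorem 3.2 shows that, with two players, this requirement reduces to implications between binary variables.

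### 1.4. Consequences and limits

First, absent absentmindedness, a player who moves earlier can force at least as much with pure strategies. Hence a pure Nash outcome of two comparable forms is a pure Nash outcome of every form between them (Corollary 4.2). Second, for a finite list of finite two-player logs, existence can be decided and the extreme forms built in polynomial time (Theorem 4.3). Third, every finite distributive lattice is a lattice of menu structures, and counting menu structures is #P-hard (Theorem 4.4). Finally, with three players, existence is NP-complete (Theorem 5.1).

This pattern resembles the theory of stable marriage, which suggested several of the questions. See Knuth 1976 for Conway's lattice theorem, Blair 1984 for universality, Irving and Leather 1986 for counting, Feder 1992 for descriptions by implications, and Ng and Hirschberg 1991 for three sides. No result about matchings is used below.

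### 1.5. Organization

Section 2 defines outcome sets and logs. Section 3 develops the lattice, and Section 4 derives its consequences. Section 5 treats three players and discusses the assumptions. Appendix A contains the longer proofs about two players, and Appendix B contains the two constructions.

## 2. Forms and Their Outcomes

### 2.1. Objects

Fix a finite set $I$ of *players* and pairwise disjoint sets $(C_i)_{i\in I}$ of *choices*. Their union $C$ is nonempty and may be infinite. Write $\oplus$ for concatenation, $R(s)$ for the set of choices in a sequence $s$, and $s\sqsubseteq s'$ when $s$ is an initial segment of $s'$.

Given a set $T$ of finite sequences of choices, let $F(t)=\{c\mid t\oplus(c)\in T\}$. Call $T$ a *form* iff

- **[N1]** $T$ contains the empty sequence and every initial segment of each of its members,
- **[N2]** the nonempty sets $F(t)$ are pairwise equal or disjoint, and they cover $C$, and
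- **[N3]** each $F(t)$ is included in some $C_i$.

These are the node sets of SF's choice-sequence forms. No generality is lost, because every node-and-choice form is isomorphic to one of them by an isomorphism that fixes players and choices (SF Theorem 3.2(b)).

Members of $T$ are *nodes*. A node $t$ is a *decision node of* $i$ iff $\varnothing\ne F(t)\subseteq C_i$, and then $F(t)$ is a *menu* of $i$. An *information set* consists of all nodes with a given menu. Let $M_T(c)$ be the menu containing $c$, and call the function $M_T$ the *menu structure* of $T$.

A *play* is either a node $z$ with $F(z)=\varnothing$, or an infinite sequence whose finite initial segments are nodes. Every node extends to a play.

### 2.2. Outcome sets and logs

A *log* is a tuple $x=(x_i)_{i\in I}$ in which $x_i$ is a finite or infinite sequence in $C_i$. Write $x\sqsubseteq y$, and say that $x$ is *below* $y$, iff $x_i\sqsubseteq y_i$ for all $i$. For a sequence $s$ of choices, let $\lambda_i(s)$ be its subsequence in $C_i$, and let $\lambda(s)=(\lambda_i(s))_{i\in I}$. Define
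$$\mathcal R(T)=\{R(z)\mid z\text{ is a play}\},\qquad \mathcal L(T)=\{\lambda(z)\mid z\text{ is a play}\}.$$
These are the *outcome sets* and *outcome logs* of $T$. Outcome logs are familiar from the sequence form of von Stengel 1996, which however also lists the information sets.

A form has *no-absentmindedness* iff no node strictly precedes another node in its own information set. By SF Lemma B.4, this holds iff no node repeats a choice, and also iff no node has two terms from one menu. In that case $t\mapsto R(t)$ is an isomorphism onto a choice-set form (SF Theorem 4.2). The finite outcome sets are the terminal nodes of that choice-set form.

A form has *perfect recall* iff $\lambda_i(t)=\lambda_i(t')$ whenever $t$ and $t'$ lie in one information set of $i$. This implies no-absentmindedness. A form is *regular* iff it has perfect recall and no menu is a singleton.

**Proposition 2.1.** *(a) Whether $T$ has no-absentmindedness, and whether it has perfect recall, depend only on $\mathcal L(T)$.*

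*(b) Suppose $T$ is regular, and distinct $b,c\in C_i$ occur in a play $z$. Then $b$ precedes $c$ in $z$ iff every member of $\mathcal R(T)$ that contains $c$ also contains $b$.*

*(c) Two regular forms have the same outcome sets iff they have the same outcome logs.* (Proof here.)

*Proof.* (a). No-absentmindedness says that no outcome log repeats a choice. Perfect recall says that, for each $i$ and $c\in C_i$, all occurrences of $c$ follow the same sequence of $i$'s choices.

(b). The forward direction follows from perfect recall. Conversely, suppose $c$ precedes $b$ in $z$. Let $t$ be the node at which $z$ takes $b$, and pick $b'\in F(t)\setminus\{b\}$. A play through $t\oplus(b')$ contains $c$. By no-absentmindedness, it does not contain $b$.

(c). Logs determine sets, and (b) gives the converse. □

### 2.3. Positions

Let $\mathcal L$ be any collection of logs. A *position* is a finite log below some member of $\mathcal L$. It is *open* iff it is strictly below some member of $\mathcal L$.

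For $c\in C_i$, let $x+c$ be $x$ with $c$ appended to $x_i$. When $x_i$ is nonempty, let $x^{-i}$ be $x$ with the last term of $x_i$ deleted. For a position $x$, define
$$A_i(x)=\{c\in C_i\mid x+c\text{ is a position}\}.$$
Anything below a position is a position. Hence, for positions $x$ and $w$,
$$x\sqsubseteq w\ \text{ and }\ x_i=w_i\quad\text{imply}\quad A_i(w)\subseteq A_i(x).\tag{1}$$

**Lemma 2.2.** *Suppose $T$ is a form and $\mathcal L=\mathcal L(T)$. Then the following hold.*

*(a) If the logs of two nodes are below a common log, then one node is an initial segment of the other.*

*(b) If $t$ is a node, $z$ is a play, and $\lambda(t)\sqsubseteq\lambda(z)$, then $t\sqsubseteq z$.*

*(c) If $z$ and $z'$ are plays with $\lambda(z)\sqsubseteq\lambda(z')$, then $z=z'$. A node is a decision node iff its log is open.*

*(d) If $t$ is a decision node of $i$, then $F(t)=A_i(\lambda(t))$.* (Proof here.)

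*Proof.* (a). Otherwise the two nodes diverge at some node $t$, by distinct choices $c$ and $c'$ of one player $i$. Then $\lambda_i(t)\oplus(c)$ and $\lambda_i(t)\oplus(c')$ are initial segments of one sequence, which is impossible.

(b). The play $z$ is at least as long as $t$. Apply (a) to $t$ and the initial segment of $z$ of the same length.

(c). By (b), $z\sqsubseteq z'$, and a play cannot be extended. So $z=z'$, and in particular the log of a finite play is not open. The log of a decision node is open because the node extends to a longer play.

(d). Clearly $F(t)\subseteq A_i(\lambda(t))$. Conversely, suppose $c\in C_i$ and $\lambda(t)+c\sqsubseteq\lambda(z)$ for a play $z$. By (b), $z$ passes through $t$. Its next choice belongs to $i$, and so it is $c$. □

## 3. The Lattice of Two-Player Forms

In Sections 3 and 4 and Appendix A, $I=\{1,2\}$, and $j$ is the player other than $i$. Let $\mathbf{Form}(\mathcal L)$ be the set of forms $T$ with $\mathcal L(T)=\mathcal L$. By [N2] and Lemma 2.2(c), this set is empty unless

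- **[L]** every choice occurs in some member of $\mathcal L$, and no member of $\mathcal L$ is strictly below another.

An *entry* is one occurrence of a choice in one log $y\in\mathcal L$. Its *date* in $T\in\mathbf{Form}(\mathcal L)$ is the place it occupies in the unique play of $T$ with log $y$. Write $T\ge T'$ iff no entry of player 1 has a later date in $T$ than in $T'$.

### 3.1. Priority functions

Suppose $x$ is finite and $x\sqsubseteq\lambda(z)$. Say that $i$ *leaves $x$ first* in the play $z$ iff $i$ makes an $(|x_i|+1)$-th choice in $z$, and does so after at most $|x_j|$ choices of $j$. This cannot hold for both players. The next lemma shows that who leaves first does not depend on the play.

**Lemma 3.1.** *Suppose $T\in\mathbf{Form}(\mathcal L)$ and $x$ is an open position. Then there is a unique longest node $t$ with $\lambda(t)\sqsubseteq x$, and it is a decision node. If it belongs to $i$, then $\lambda_i(t)=x_i$, and $i$ leaves $x$ first in every play whose log is above $x$.* (Proof here.)

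*Proof.* The node exists and is unique by Lemma 2.2(a). Its log is open, so it is a decision node by Lemma 2.2(c). Take a play $z$ with $x\sqsubseteq\lambda(z)$. By Lemma 2.2(b), $z$ passes through $t$ and then takes some $c\in C_i$. The log $\lambda(t)+c$ is below $\lambda(z)$, but by maximality it is not below $x$. Hence $\lambda_i(t)=x_i$. Since $\lambda_j(t)\sqsubseteq x_j$, player $i$ leaves $x$ first. □

Denote this player by $\pi_T(x)$. In general, call a function $\pi$ from open positions to $\{1,2\}$ a *priority function* iff it satisfies the following.

- **[Pr1]** If $\pi(x)=i$ and $x\sqsubseteq y\in\mathcal L$, then $x_i\ne y_i$.
- **[Pr2]** If $\pi(x)=i$, $b\in C_j$, and $x+b$ is an open position, then $\pi(x+b)=i$.
- **[Pr3]** Suppose $\pi(x)=i$ and $a,a'\in A_i(x)$. If $w$ is a position with $a\in A_i(w)$ and $a'\notin A_i(w)$, then $w_j$ is nonempty and $\pi(w^{-j})=i$.
- **[Pr4]** Suppose $x^0,x^1,\dots$ are open positions, $x^0$ is empty, and each $x^{n+1}$ equals $x^n+c$ for some $c\in C_{\pi(x^n)}$. Then the limit of the $x^n$ belongs to $\mathcal L$.

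[Pr3] governs information sets. It says that if $a$ and $a'$ share a menu, then $a$ must be chosen before the opponent rules out $a'$. [Pr4] is vacuous when the logs in $\mathcal L$ have bounded length.

**Theorem 3.2.** *Suppose there are two players and $\mathcal L$ satisfies [L]. Then $T\mapsto\pi_T$ is a bijection from $\mathbf{Form}(\mathcal L)$ onto the set of priority functions. Further, $T\ge T'$ iff $\pi_T(x)\le\pi_{T'}(x)$ for every open position $x$.* (Proof A.3.)

### 3.2. The lattice

**Theorem 3.3.** *Suppose there are two players and $\mathbf{Form}(\mathcal L)$ is nonempty. Then it is a distributive lattice under $\ge$. In $T\vee T'$, each entry of player 1 has the earlier of its dates in $T$ and $T'$, and each entry of player 2 has the later. In $T\wedge T'$ the roles are reversed.* (Proof A.4.)

A finite lattice has a greatest and a least element. So, if $\mathcal L$ comes from a finite form, there is one form in which every entry of player 1 is as early as it can be, and similarly for player 2.

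This can fail with infinite plays. If $\mathcal L$ consists of the single log $((a,a,\dots),(b,b,\dots))$, the forms correspond to the sequences with infinitely many $a$'s and infinitely many $b$'s. None of them is greatest.

### 3.3. Menus

Let $\mathbf{Menu}(\mathcal L)=\{M_T\mid T\in\mathbf{Form}(\mathcal L)\}$. Write $M\ge M'$ iff $M(c)\supseteq M'(c)$ for all $c\in C_1$ and $M(c)\subseteq M'(c)$ for all $c\in C_2$.

**Theorem 3.4.** *Suppose there are two players and $T,T'\in\mathbf{Form}(\mathcal L)$. Then the following hold.*

*(a) For each choice $c$, one of $M_T(c)$ and $M_{T'}(c)$ includes the other.*

*(b) $M_{T\vee T'}(c)$ is the larger of these two menus if $c\in C_1$, and the smaller if $c\in C_2$. For $T\wedge T'$ the roles are reversed.*

*(c) $M_T(a)\subseteq M_{T'}(a)$ for all $a\in C_i$ iff $M_T(b)\supseteq M_{T'}(b)$ for all $b\in C_j$.*

*(d) $\mathbf{Menu}(\mathcal L)$ is a distributive lattice, and $T\mapsto M_T$ preserves joins and meets.* (Proof A.5.)

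By (c), the outcome logs and one player's menus determine the other player's menus. By (a), any two menus drawn from any two of the forms are nested or disjoint. So for finite $C$, fewer than $2|C|$ sets ever serve as menus, however many forms there are.

### 3.4. Choice-set forms

The following answers the question of Section 1.1 for regular two-player forms.

**Corollary 3.5.** *Suppose $\mathcal R$ is the collection of outcome sets of a regular two-player form. Then the regular forms with outcome sets $\mathcal R$ constitute a distributive lattice under $\ge$, as do their menu structures. Any two of these forms satisfy Theorem 3.4(a)–(c).* (Proof here.)

*Proof.* Let $\mathcal L$ be the collection of outcome logs of the given form. By Proposition 2.1, the forms in question are exactly the members of $\mathbf{Form}(\mathcal L)$ with no singleton menu. By Theorem 3.4(b), each menu of a join or meet is a menu of one of the two original forms. So these members constitute a sublattice. □

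## 4. More about Two Players

### 4.1. Control and equilibrium

A (pure) *strategy* for $i$ in $T\in\mathbf{Form}(\mathcal L)$ is a set $s_i\subseteq C_i$ with exactly one choice from each of $i$'s menus. Let
$$O(s_i)=\{y\in\mathcal L\mid R(y_i)\subseteq s_i\}.$$
A pair $(s_1,s_2)$ produces the unique member of $O(s_1)\cap O(s_2)$. Thus $\mathcal L$ and the menu structure determine the normal form.

Assume no-absentmindedness. Then each $R(y_j)$ extends to a strategy, so $O(s_i)$ is exactly the set of outcomes that $j$ can reach against $s_i$. Such sets are the "basic powers" of van Benthem, Bezhanishvili, and Enqvist 2019.

**Proposition 4.1.** *Suppose $T\ge T'$ are two-player forms in $\mathbf{Form}(\mathcal L)$ with no-absentmindedness. If $s_1'$ is a strategy in $T'$ and $y\in O(s_1')$, then there is a strategy $s_1$ in $T$ with $y\in O(s_1)\subseteq O(s_1')$. The same holds for player 2 with $T$ and $T'$ exchanged.* (Proof here.)

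*Proof.* By Theorem 3.4(b), each of player 1's menus in $T$ includes a menu of $T'$, and so it meets $s_1'$. By no-absentmindedness, it contains at most one member of $R(y_1)$. Select that member if there is one, and otherwise select any of its members in $s_1'$. The resulting strategy satisfies $R(y_1)\subseteq s_1\subseteq s_1'$. The argument for player 2 is symmetric. □

**Corollary 4.2.** *Suppose $T''\ge T\ge T'$ are two-player forms in $\mathbf{Form}(\mathcal L)$ with no-absentmindedness. Fix any payoff functions $U_1,U_2:\mathcal L\to\mathbb R$. If $y$ is a pure Nash equilibrium outcome in $T'$ and in $T''$, then it is one in $T$.* (Proof here.)

*Proof.* A pair $(s_1,s_2)$ is an equilibrium with outcome $y$ iff, for both $i$, $y$ belongs to $O(s_i)$ and maximizes $U_j$ there. Apply Proposition 4.1 to player 1's equilibrium strategy in $T'$ and to player 2's equilibrium strategy in $T''$. □

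So for finite forms with no-absentmindedness, checking the two extreme forms decides whether $y$ is a pure equilibrium outcome of every form with the given logs.

### 4.2. Computation

In computational statements, the input consists of the finite sets $C_i$ and an explicit finite list of finite logs or sets.

**Theorem 4.3.** *Suppose there are two players.*

*(a) Given $\mathcal L$, one can decide in polynomial time whether $\mathbf{Form}(\mathcal L)$ is nonempty, and if so construct its greatest and least members.*

*(b) Given a collection $\mathcal R$ of subsets of $C$, one can do the same for the regular forms with outcome sets $\mathcal R$.* (Proof A.6.)

In particular, one can test whether the data identify the menus. They do so iff the two extreme forms have the same menus.

### 4.3. The lattices that occur

**Theorem 4.4.** *Every finite distributive lattice is isomorphic to $\mathbf{Menu}(\mathcal L)$ for some two-player $\mathcal L$. One can arrange that every member of $\mathbf{Form}(\mathcal L)$ is finite and regular, with at most three moves per player in each play. Computing $|\mathbf{Menu}(\mathcal L)|$ is #P-hard, even for such $\mathcal L$.* (Proof B.3.)

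By Proposition 2.1(c), the same lattices of menu structures occur in Corollary 3.5.

## 5. Further Remarks

### 5.1. Three players

Let each of three players choose once from her own copy of $\{0,1,2,3\}$, and let the outcomes be the triples with even sum. The last mover has two menus, $\{0,2\}$ and $\{1,3\}$, and each other player has one menu. There are exactly three menu structures, by the argument of Lemma B.2. One player's menus no longer determine the others'. Copies of this example can be linked to give the following.

**Theorem 5.1.** *With three players, it is NP-complete to decide whether a given $\mathcal R$ is the collection of outcome sets of a regular form. It is also NP-complete to decide whether a given $\mathcal L$ is the collection of outcome logs of a form, or of a regular form. These problems remain NP-complete when each player has at most two choices in each listed outcome.* (Proof B.4.)

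Theorem 3.3 does say something about many players. Divide them into two groups, and suppose each group's choices are recorded in order. Treat each group as one player. The forms with these records are the members of $\mathbf{Form}(\mathcal L)$ in which each menu belongs to a single original player. By Theorem 3.4(b), they are closed under joins and meets.

### 5.2. Perfect recall

Perfect recall cannot be dropped from Corollary 3.5. To see this, merge players 2 and 3 in the example of Section 5.1, and consider the choice-set forms with the same outcome sets.

Any two choices from different copies of $\{0,1,2,3\}$ occur in a common outcome. By no-absentmindedness they cannot share a menu. So there are still exactly three menu structures. The two in which player 1 has a single menu have no common upper bound.

### 5.3. Future research

[1] Section 4.1 concerns pure strategies only. This paper does not determine how mixed or sequential equilibria vary over the lattice.

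[2] The input in Section 4.2 lists every outcome. It would be useful to know what can be inferred when some outcomes are unobserved.

## Appendix A. Priority Functions

**Lemma A.1.** *Suppose $T\in\mathbf{Form}(\mathcal L)$. Then the following hold.*

*(a) Take $y\in\mathcal L$ and an entry $c$ of $y_i$. Let $w$ be the log of the node at which $T$ makes this entry. Then $M_T(c)=A_i(w)$. Further, each finite $x\sqsubseteq y$ with $x_i=w_i$ is open, and $\pi_T(x)=i$ iff $w\sqsubseteq x$.*

*(b) If $a\in A_i(x)$ and $\pi_T(x)=i$, then $A_i(x)\subseteq M_T(a)$.*

*(c) If $a\in A_i(x)$, and either $x_j$ is empty or $\pi_T(x^{-j})=j$, then $M_T(a)\subseteq A_i(x)$.*

*Proof.* (a). The equality is Lemma 2.2(d). The position $x$ is open because $x_i\ne y_i$. In the play with log $y$, player $i$ leaves $x$ first iff $|w_j|\le|x_j|$. Since $w_j$ and $x_j$ are initial segments of $y_j$, this is equivalent to $w\sqsubseteq x$.

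(b) and (c). Take $y\in\mathcal L$ above $x+a$, and apply (a) to the entry $a$ that follows $x_i$. In case (b), $w\sqsubseteq x$. In case (c), $x\sqsubseteq w$, because otherwise $x_j$ is nonempty and $w\sqsubseteq x^{-j}$, which gives $\pi_T(x^{-j})=i$. Both conclusions now follow from (1). □

For any function $\pi$ from open positions to $\{1,2\}$, define a set $T_\pi$ of sequences recursively. It contains the empty sequence. If $t\in T_\pi$ and $x=\lambda(t)$ is open, it contains $t\oplus(c)$ for each $c\in A_{\pi(x)}(x)$.

**Lemma A.2.** *Suppose $\pi$ satisfies [Pr2]. Then a position $x$ is the log of a member of $T_\pi$ iff*
$$\pi(x^{-i})=i\quad\text{for each } i\text{ such that }x_i\text{ is nonempty.}\tag{2}$$

*Proof.* Both directions use induction on total length, and both are trivial for the empty log.

*Forward direction.* Suppose $x$ satisfies (2), $\pi(x)=i$, and $c\in A_i(x)$. Then $x+c$ satisfies (2) at $i$. If $x_j$ is nonempty, then $\pi(x^{-j})=j$, and [Pr2] gives $\pi(x^{-j}+c)=j$. This is (2) at $j$ for $x+c$.

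*Reverse direction.* Suppose $x$ is nonempty and satisfies (2). If only one component is nonempty, let it be $x_i$. Otherwise name the players so that $j=\pi((x^{-1})^{-2})$. In either case $x^{-i}$ meets the requirement of (2) at $j$.

It also meets the requirement at $i$. Otherwise $\pi((x^{-i})^{-i})=j$, and [Pr2] gives $\pi(x^{-i})=j$, contrary to (2) for $x$. So by induction $x^{-i}$ is the log of a member of $T_\pi$. Since $\pi(x^{-i})=i$, so is $x$. □

**Proof A.3** (for Theorem 3.2). Claims 1–4 give the bijection, and Claim 5 gives the order.

*Claim 1: If $T\in\mathbf{Form}(\mathcal L)$, then $T_{\pi_T}=T$.* By Lemma 2.2(c), a node $t$ is a decision node iff $\lambda(t)$ is open. It then belongs to $\pi_T(\lambda(t))$, and its menu is given by Lemma 2.2(d). So the claim follows by induction on length.

*Claim 2: If $T\in\mathbf{Form}(\mathcal L)$, then $\pi_T$ is a priority function.* [Pr1] follows from Lemma 3.1. For [Pr2], take a play whose log is above $x+b$. Since $i$ leaves $x$ first in it, $i$ also leaves $x+b$ first.

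For [Pr3], Lemma A.1(b) gives $a'\in M_T(a)$. Hence $M_T(a)\not\subseteq A_i(w)$, and Lemma A.1(c) gives the conclusion. For [Pr4], Claim 1 shows that the $x^n$ are the logs of the initial segments of an infinite play.

*Claim 3: If $\pi$ is a priority function, then $T_\pi\in\mathbf{Form}(\mathcal L)$.* [N1] and [N3] hold by construction.

By [Pr1], a member of $T_\pi$ with an open log has a successor. So the log of a finite play is a position that is not open, and hence it belongs to $\mathcal L$. The log of an infinite play belongs to $\mathcal L$ by [Pr4].

Conversely, take $y\in\mathcal L$. If $t\in T_\pi$ and $\lambda(t)$ is strictly below $y$, then [Pr1] provides a successor of $t$ whose log is below $y$. Start from the empty sequence and repeat. If the process reaches the log $y$, it ends at a play, because $y$ is not open by [L]. Otherwise it yields an infinite play whose log belongs to $\mathcal L$ and is below $y$. By [L] that log is $y$. Thus the plays have exactly the logs in $\mathcal L$, and by [L] the menus cover $C$.

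It remains to show that intersecting menus are equal. Suppose nodes with logs $x$ and $w$ have menus that share $a\in C_i$. These menus are $A_i(x)$ and $A_i(w)$, and $\pi(x)=\pi(w)=i$. If there were $a'\in A_i(x)\setminus A_i(w)$, then [Pr3] would make $w_j$ nonempty with $\pi(w^{-j})=i$. This contradicts Lemma A.2. The other inclusion is symmetric.

*Claim 4: If $\pi$ is a priority function, then $\pi_{T_\pi}=\pi$.* Take an open $x$. Let $t$ and $i$ be given by Lemma 3.1 for $T_\pi$. Then $\pi(\lambda(t))=i$, and $x$ is obtained from $\lambda(t)$ by appending choices of $j$. Repeated use of [Pr2] gives $\pi(x)=i$.

*Claim 5: $T\ge T'$ iff $\pi_T\le\pi_{T'}$.* For an entry of player 1, let $w$ and $w'$ be the logs at which $T$ and $T'$ make it. Then $T\ge T'$ iff $w\sqsubseteq w'$ for every such entry.

Suppose $T\ge T'$ and $\pi_{T'}(x)=1$. Take $y\in\mathcal L$ above $x$. By [Pr1], an entry of $y_1$ follows $x_1$. For that entry Lemma A.1(a) gives $w\sqsubseteq w'\sqsubseteq x$, and hence $\pi_T(x)=1$. Conversely, suppose $\pi_T\le\pi_{T'}$. For each entry of player 1, $\pi_{T'}(w')=1$. So $\pi_T(w')=1$, and Lemma A.1(a) gives $w\sqsubseteq w'$. □

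**Proof A.4** (for Theorem 3.3). Take $T,T'\in\mathbf{Form}(\mathcal L)$, and let $\pi$ be the pointwise minimum of $\pi_T$ and $\pi_{T'}$.

*Claim 1: $\pi$ satisfies [Pr1]–[Pr3].* Once $\mathcal L$ is fixed, these axioms amount to a list of conditions of the two shapes
$$\pi(x)\ne i\qquad\text{and}\qquad \pi(x)=i\ \Rightarrow\ \pi(x')=i.\tag{3}$$
A condition of either shape is preserved by pointwise minima of $\{1,2\}$-valued functions.

*Claim 2: The log $x$ of each member of $T_\pi$ is the log of a node of $T$ or of $T'$.* By Lemma A.2, $x$ satisfies (2) for $\pi$. The requirement at player 2 then holds for both $\pi_T$ and $\pi_{T'}$. The requirement at player 1 holds for at least one of them. Apply Lemma A.2 to that one.

*Claim 3: $\pi$ satisfies [Pr4].* Take $x^0,x^1,\dots$ as in [Pr4]. By Claim 2, infinitely many of them are logs of nodes of one of the two forms, say $T$. These nodes form a chain by Lemma 2.2(a), and their lengths are unbounded. So they lie on an infinite play of $T$. Its log is the limit of the $x^n$, which therefore belongs to $\mathcal L$.

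*Conclusion.* Priority functions are closed under pointwise minima, and symmetrically under pointwise maxima. So they form a distributive lattice, and by Theorem 3.2 so does $\mathbf{Form}(\mathcal L)$, with $\pi_{T\vee T'}=\pi$.

Finally, take an entry of $y_i$, made at logs $w$ and $w'$ in $T$ and $T'$. These logs are comparable, because $w_i=w'_i$ and both are below $y$. Consider the finite $x\sqsubseteq y$ with $x_i=w_i$. By Lemma A.1(a), $\pi(x)=i$ iff $x$ is above at least one of $w,w'$ (when $i=1$) or above both (when $i=2$). By Lemma A.1(a) for $T\vee T'$, the join makes the entry at the lower log when $i=1$, and at the higher when $i=2$. The meet is symmetric. □

**Proof A.5** (for Theorem 3.4). (a) and (b). Take an entry $c\in C_i$, and let $w$ and $w'$ be as in the previous paragraph. The two menus are $A_i(w)$ and $A_i(w')$. By (1), the lower log has the larger menu. The previous paragraph says which log is used by the join and by the meet.

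(c). By symmetry it suffices to prove the forward direction. So assume
$$M_T(a)\subseteq M_{T'}(a)\quad\text{for all }a\in C_i.\tag{4}$$
Take an entry $b\in C_j$, made at logs $w$ and $w'$ in $T$ and $T'$. It must be shown that $A_j(w)\supseteq A_j(w')$. If $w\sqsubseteq w'$, this is (1).

Otherwise $w$ is obtained from $w'$ by appending choices of $i$. It then suffices to show that $A_j(x)\subseteq A_j(x+a)$ whenever $w'\sqsubseteq x$, $a\in C_i$, and $x+a\sqsubseteq w$. For such $x$, Lemma A.1(a) gives $\pi_{T'}(x)=j$ and $\pi_T(x)=i$.

Take $b'\in A_j(x)$ and a member of $\mathcal L$ above $x+b'$. By [Pr1] for $\pi_T$, this member is above $x+b'+a'$ for some $a'\in C_i$. Then
$$a\in A_i(x)\subseteq M_T(a')\subseteq M_{T'}(a')\subseteq A_i(x+b').$$
The first inclusion is Lemma A.1(b) for $T$. The second is (4). The third is Lemma A.1(c) for $T'$, which applies because $(x+b')^{-j}=x$. Thus $x+a+b'$ is a position, and $b'\in A_j(x+a)$.

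(d). By (b), $\mathbf{Menu}(\mathcal L)$ is closed under the operation that takes unions on $C_1$ and intersections on $C_2$, and under the opposite operation. These are join and meet for $\ge$, and they distribute over each other. Part (b) also says that $T\mapsto M_T$ preserves them. □

**Proof A.6** (for Theorem 4.3). (a). First check [L]. There are at most $\sum_{y\in\mathcal L}(|y_1|+1)(|y_2|+1)$ positions. [Pr4] is vacuous, and [Pr1]–[Pr3] yield polynomially many conditions of the shapes (3). Rewrite each implication with $i=2$ as its contrapositive, which has $i=1$.

Let $E$ consist of the positions required to have value 1, together with all positions reachable from them by implications. Every priority function equals 1 on $E$. So none exists if $E$ contains a position required to have value 2. Otherwise the function $\pi$ that equals 1 exactly on $E$ is a priority function, and $T_\pi$ is the least form by Theorem 3.2. It has at most one node per position, so it can be built in polynomial time. Exchanging the players gives the greatest form.

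(b). For distinct choices $b,c$ of one player, write $b<c$ iff every member of $\mathcal R$ containing $c$ contains $b$. By Proposition 2.1(b), there is no regular form unless $<$ is a strict linear order on each $r\cap C_i$ with $r\in\mathcal R$. If it is, list these sets in that order to obtain a collection $\mathcal L$ of logs.

Every regular form with outcome sets $\mathcal R$ has outcome logs $\mathcal L$. Conversely, every member of $\mathbf{Form}(\mathcal L)$ has outcome sets $\mathcal R$. It also has perfect recall, because the owner's choices before $c$ are always $\{b\mid b<c\}$, in the order $<$.

It remains to exclude singleton menus. I claim that $T$ has none iff $\pi_T$ satisfies

- **[Pr5]** if $A_i(w)$ is a singleton, then $w_j$ is nonempty and $\pi(w^{-j})=i$.

If [Pr5] fails at $w$, Lemma A.1(c) gives a singleton menu. If a node has a singleton menu, then [Pr5] fails at its log by Lemmas 2.2(d) and A.2. This proves the claim. Each instance of [Pr5] either cannot be met or prescribes one value of $\pi$. So it can be added to the procedure in (a). □

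## Appendix B. Two Constructions

In this appendix there are two or three players. Give each player $i$ a finite set $V_i$ of choices called *tags*, including two *dummy* tags $*_i$ and $\circ_i$. A *context* is a tuple $\mathbf v\in\prod_iV_i$.

Assign to each context a finite nonempty collection of finite logs that contain no tags, and call it the context's *gadget*. Unless otherwise specified, the gadget contains only the empty log. This is always so when some coordinate is $*_i$. Let $\mathcal L$ consist of the logs $((v_i)\oplus g_i)_{i\in I}$, where $\mathbf v$ is a context and $g$ belongs to its gadget. The choices are those that occur in $\mathcal L$.

**Lemma B.1.** *In every form with outcome logs $\mathcal L$, each play begins with one tag from each player, and each $V_i$ is a menu.*

*Proof.* Suppose a node $t$ consists of tags and some player has not yet moved. Give the tag $*_k$ to each player $k$ who has not moved. This yields a member of $\mathcal L$ strictly above $\lambda(t)$ in which each player moves exactly once. By Lemma 2.2(b), the corresponding play passes through $t$. So $t$ belongs to a player $i$ who has not moved, and $F(t)=V_i$ by Lemma 2.2(d). The lemma follows by induction from the root. □

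After the tags, Lemma 2.2(d) shows that each menu can be computed within the gadget of the chosen context.

For each non-dummy tag $v$, give its owner four choices $K_v=\{v^0,v^1,v^2,v^3\}$. These choices may be shared by several gadgets. The *halves* of $K_v$ are $\{v^0,v^2\}$ and $\{v^1,v^3\}$. In a form, call $v$ *whole* if $K_v$ is a menu, and *split* if its halves are menus.

Let $e$ be a set of two or three non-dummy tags with distinct owners. Its context consists of these tags, together with $\circ_i$ for any remaining player $i$. The *parity gadget* for $e$ is placed in this context. In its logs, the owner of each $v\in e$ makes exactly one choice $v^{m(v)}$, any remaining player makes none, and $\sum_{v\in e}m(v)$ is even. All such logs are included.

**Lemma B.2.** *Suppose $\mathcal L$ uses the parity gadget for $e$. Then in every form with outcome logs $\mathcal L$, exactly one member of $e$ is split and the others are whole. Conversely, for each $v\in e$, some fixed order of moves realizes the gadget with $v$ split and the others whole.*

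*Proof.* Take a play in the gadget. By Lemma 2.2(d), the last mover's menu is a half, and every earlier mover's menu is a full quadruple. Each choice of each $K_v$ with $v\in e$ occurs in such a play. Since menus partition $C$, each $v\in e$ is whole or split. Any one play shows that exactly one is split. For the converse, let the owner of $v$ move last. □

**Proof B.3** (for Theorem 4.4). Two published results are used. Every finite distributive lattice is isomorphic to the lattice of down-sets of a finite poset (Birkhoff 1937). Counting the antichains of a finite poset, or equivalently its down-sets, is #P-complete (Provan and Ball 1983). So it suffices to build, in polynomial time from a finite poset $Q$, a suitable $\mathcal L$ such that $\mathbf{Menu}(\mathcal L)$ is isomorphic to the lattice of down-sets of $Q$.

For each $q\in Q$, give player 1 a tag $q_1$ and player 2 a tag $q_2$, and use the parity gadget for $\{q_1,q_2\}$. For each pair $p<q$, place in the context $(p_1,q_2)$ the *crossing gadget*, whose logs are
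$$\big((p_1^m,\,a^{m,n}),\ (q_2^k,\,b^{k,l})\big)\quad\text{for } m,n,k,l\in\{0,1,2,3\}\text{ with } n\equiv k\text{ and } l\equiv m \pmod 2.$$
Here the choices $a^{m,n}\in C_1$ and $b^{k,l}\in C_2$ are new for each pair $p<q$. The size of $\mathcal L$ is $O(1+|Q|^2)$. By Lemma B.2, every non-dummy tag is whole or split in every form with these logs.

*Claim 1: If $p<q$, then $p_1$ and $q_2$ are not both split.* The first mover in the crossing gadget has the menu $K_{p_1}$ or $K_{q_2}$.

*Claim 2: The menu of $a^{m,n}$ is $\{a^{m,n'}\mid 0\le n'\le3\}$ if $q_2$ is split, and $\{a^{m,n'}\mid n'\equiv n\}$ if $q_2$ is whole. The menu of $b^{k,l}$ depends on $p_1$ in the same way.* Take a play containing $a^{m,n}$ and some $q_2^k$. If $a^{m,n}$ comes first, its menu is the full quadruple and the menu of $q_2^k$ is a half. If $q_2^k$ comes first, its menu is $K_{q_2}$ and the menu of $a^{m,n}$ is $\{a^{m,n'}\mid n'\equiv n\}$. The argument for $b^{k,l}$ is symmetric.

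For $M\in\mathbf{Menu}(\mathcal L)$, let $D(M)$ be the set of $q$ such that $q_1$ is whole. By Lemma B.2, it is also the set of $q$ such that $q_2$ is split.

*Claim 3: $D(M)$ is a down-set, and $M\ge M'$ iff $D(M)\supseteq D(M')$.* If $p<q$ and $q\in D(M)$, then $q_2$ is split, so $p_1$ is whole by Claim 1. Next, Lemma B.1 and Claim 2 show that $D(M)$ determines every menu. They also show that enlarging $D(M)$ weakly enlarges player 1's menus and weakly shrinks player 2's. Conversely, if $M\ge M'$ and $q_1$ is whole in $M'$, then it is whole in $M$.

*Claim 4: Every down-set $D$ equals some $D(M)$.* Designate $q_2$ as split for $q\in D$, and $q_1$ as split for $q\notin D$. Designate the other non-dummy tags as whole. Let the players choose their tags in a fixed order, and realize each parity gadget by Lemma B.2.

Since $D$ is a down-set, no crossing gadget has two split tags. Order its moves as

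- $(p_1^m,\ q_2^k,\ a^{m,n},\ b^{k,l})$ if both tags are whole,
- $(p_1^m,\ a^{m,n},\ q_2^k,\ b^{k,l})$ if $q_2$ is split, and
- $(q_2^k,\ b^{k,l},\ p_1^m,\ a^{m,n})$ if $p_1$ is split.

Every gadget then divides each $K_v$ that it uses as designated, and the remaining menus are those of Lemma B.1 and Claim 2. So [N2] holds, and the result is a form with outcome logs $\mathcal L$.

*Conclusion.* Claims 3 and 4 give the isomorphism. In $\mathcal L$, each choice always follows the same sequence of its owner's choices, and each player moves at most three times. Every menu found above has at least two members. So every member of $\mathbf{Form}(\mathcal L)$ is finite and regular. □

**Proof B.4** (for Theorem 5.1). The problems are in NP. By Lemma 2.2(c) and Proposition 2.1(b), a solution has one play for each listed log or set. So it has polynomial size and can be checked in polynomial time.

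For hardness, use the following NP-complete problem (Schaefer 1978). Given a finite set $U$ and a collection of three-element subsets called clauses, decide whether some subset of $U$ meets every clause exactly once.

For each $u\in U$, create five tags $u_1,u_2,u_3,\bar u_1,\bar u_3$, where the subscript is the owner. Let $\mathcal E$ contain the four sets
$$\{u_1,\bar u_3\},\quad\{u_2,\bar u_3\},\quad\{u_2,\bar u_1\},\quad\{u_3,\bar u_1\}.$$
For each clause, listed in any order as $u,v,w$, let $\mathcal E$ also contain $\{u_1,v_2,w_3\}$.

A set $S$ of non-dummy tags meets each of the four displayed sets exactly once iff its intersection with $u$'s five tags is $\{u_1,u_2,u_3\}$ or $\{\bar u_1,\bar u_3\}$. Hence the instance is solvable iff some $S$ meets every member of $\mathcal E$ exactly once.

Define $\mathcal L$ by using the parity gadget for each $e\in\mathcal E$. Distinct members of $\mathcal E$ have distinct contexts. The size of $\mathcal L$ is $O(1+|U|^3)$, and each player has at most two choices in each log.

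If a form has outcome logs $\mathcal L$, its split tags meet each $e$ exactly once by Lemma B.2. Conversely, suppose $S$ meets each $e$ exactly once. Let the players choose their tags in a fixed order, and in each gadget let the owner of the tag in $S$ move last. The menus are the sets $V_i$, the sets $K_v$ for $v\notin S$, and the halves of $K_v$ for $v\in S$. They partition $C$, so this is a form. It is regular, because no menu is a singleton and $v^m$ always follows exactly $v$ among its owner's choices. This proves hardness for logs.

Finally, let $\mathcal R$ consist of the sets of choices in the members of $\mathcal L$. The form just built has outcome sets $\mathcal R$. Conversely, every member of $\mathcal R$ containing $v^m$ contains $v$. So by Proposition 2.1(b), any regular form with outcome sets $\mathcal R$ has outcome logs $\mathcal L$. This proves hardness for outcome sets. □

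## References

Battigalli, P., P. Leonetti, and F. Maccheroni (2020): "Behavioral Equivalence of Extensive Game Structures," *Games and Economic Behavior*, 121, 533–547.

Bennett, M. K., and G. Birkhoff (1994): "Two Families of Newman Lattices," *Algebra Universalis*, 32, 115–144.

van Benthem, J., N. Bezhanishvili, and S. Enqvist (2019): "A New Game Equivalence, Its Logic and Algebra," *Journal of Philosophical Logic*, 48, 649–684.

Birkhoff, G. (1937): "Rings of Sets," *Duke Mathematical Journal*, 3, 443–454.

Blair, C. (1984): "Every Finite Distributive Lattice Is a Set of Stable Matchings," *Journal of Combinatorial Theory, Series A*, 37, 353–356.

Bonanno, G. (1992): "Set-Theoretic Equivalence of Extensive-Form Games," *International Journal of Game Theory*, 20, 429–447.

Elmes, S., and P. J. Reny (1994): "On the Strategic Equivalence of Extensive Form Games," *Journal of Economic Theory*, 62, 1–23.

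Feder, T. (1992): "A New Fixed Point Approach for Stable Networks and Stable Marriages," *Journal of Computer and System Sciences*, 45, 233–284.

Görgen, C., A. Bigatti, E. Riccomagno, and J. Q. Smith (2018): "Discovery of Statistical Equivalence Classes Using Computer Algebra," *International Journal of Approximate Reasoning*, 95, 167–184. arXiv:1705.09457.

Görgen, C., and J. Q. Smith (2018): "Equivalence Classes of Staged Trees," *Bernoulli*, 24, 2676–2692. arXiv:1512.00209.

Irving, R. W., and P. Leather (1986): "The Complexity of Counting Stable Marriages," *SIAM Journal on Computing*, 15, 655–667.

Knuth, D. E. (1976): *Mariages Stables*. Les Presses de l'Université de Montréal.

Ng, C., and D. S. Hirschberg (1991): "Three-Dimensional Stable Matching Problems," *SIAM Journal on Discrete Mathematics*, 4, 245–252.

Provan, J. S., and M. O. Ball (1983): "The Complexity of Counting Cuts and of Computing the Probability That a Graph Is Connected," *SIAM Journal on Computing*, 12, 777–788.

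Schaefer, T. J. (1978): "The Complexity of Satisfiability Problems," *Proceedings of the Tenth ACM Symposium on Theory of Computing*, 216–226.

von Stengel, B. (1996): "Efficient Computation of Behavior Strategies," *Games and Economic Behavior*, 14, 220–246.

Streufert, P. A. (2019a): "Equivalences among Five Game Specifications, Including a New Specification Whose Nodes Are Sets of Past Choices," *International Journal of Game Theory*, 48, 1–32.

Streufert, P. A. (2019b): "The Category of Node-and-Choice Forms, with Subcategories for Choice-Sequence Forms and Choice-Set Forms," arXiv:1904.12085.

Thompson, F. B. (1952): "Equivalence of Games in Extensive Form," RAND Research Memorandum RM-759.
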